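# Sharp Limits on Exact Conic Reformulations with Small Blocks for Linear Matrix Inequalities and Quadratic Decision Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under ellipsoidal uncertainty and fixed recourse, a two-stage adjustable robust linear program with $l$ uncertain parameters becomes a semidefinite program with blocks of size $l+1$ when general Quadratic Decision Rules (QDRs) are used. It becomes a second order cone program when separable QDRs are used. We determine how much can be achieved with every block size in between.

The basis is a theorem on arbitrary linear matrix inequalities. If a linear slice of the $n\times n$ positive semidefinite cone can be represented, with auxiliary variables, by finitely many blocks of size $d\le n$, then its dimension is at most $dn-\binom d2$. The slices attaining this bound are exactly those with a clique-tree structure.

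Now let $l\ge2$ and $2\le d\le l+1$. Consider the QDRs with free affine part and with quadratic part in a given linear space, and suppose that they admit exact reformulations with blocks of size $d$ for all problem data. We show that the space has dimension at most $(d-1)l-\binom{d-1}2$. For second order cone programs, the separable rules are, up to rotation, the only family containing $\|z\|^2$ that attains the bound. Measured by the radius of the uncertainty set, each such family is in the worst case at least $\sqrt{l/(2d-1)}$ times more conservative than general QDRs. Banded rules achieve the factor $\sqrt{\lceil l/(d-1)\rceil}$.

**Keywords:** adjustable robust optimization, quadratic decision rules, semidefinite programs, second order cone programs, ellipsoidal uncertainty, semidefinite extension degree

## 1. Introduction

We study the two-stage Adjustable Robust Optimization (ARO) problem

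$$
(P_0)\qquad \min_{x,\,y(\cdot)}\ c^Tx\quad\text{s.t.}\quad A(z)x+By(z)\le q(z)\quad\text{for all } z\in\mathbb R^l \text{ with } \|z\|\le r .
$$

The vector $x$ is chosen before $z$ is known and $y(z)$ afterwards. The data $A(z)$ and $q(z)$ are affine in $z$, the recourse matrix $B$ is fixed, and $r>0$. An affine change of $z$ reduces any full-dimensional ellipsoid to this ball.

The usual way to make $(P_0)$ tractable is to restrict $y(\cdot)$ to affine decision rules [6]. Woolnough, Jeyakumar and Li [19] obtained exact conic reformulations for two richer families. General Quadratic Decision Rules (QDRs) give a semidefinite program (SDP) with one block of size $l+1$ per constraint. Separable QDRs, whose quadratic parts are diagonal, give a second order cone program (SOCP); see [4] for a related use of diagonal structure. In their lot-sizing experiments both families improved on affine rules, and general QDRs did best.

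This leaves open whether separable rules are the right compromise. A much richer family might still give an SOCP, or an SDP with small blocks, through a reformulation unrelated to the $\mathcal S$-lemma. To make the question precise, fix a linear space $\mathcal L$ of symmetric $l\times l$ matrices, and require each component of $y(\cdot)$ to belong to

$$
\mathcal F(\mathcal L)=\{z\mapsto a+w^Tz+z^TQz\ :\ a\in\mathbb R,\ w\in\mathbb R^l,\ Q\in\mathcal L\}.
$$

The weight $\theta\in(0,1)$ of [19] is absorbed in the coefficients. We call $\mathcal L$ *$d$-exact* if, for all data of $(P_0)$, the feasible decisions $x$ can be described by finitely many linear matrix inequalities (LMIs) of size at most $d$, with auxiliary variables. The case $d=2$ is that of SOCPs. The number of blocks is unrestricted, and so is the way in which they depend on the data.

Our contributions are the following. In (ii) and (iii), $l\ge2$ and $2\le d\le l+1$.

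**(i)** We prove that a linear slice of the $n\times n$ positive semidefinite cone that can be represented with blocks of size $d\le n$ has dimension at most $dn-\binom d2$. We also classify the slices that attain the bound (Theorem 2.10). No sparsity, symmetry or genericity is assumed.

Fawzi [12] showed that the full $3\times3$ cone has no SOCP representation. Averkov [2] showed that the full $n\times n$ cone needs blocks of size $n$. His criterion, extended by Saunderson [16], applies once suitable neighborly configurations have been found in the cone at hand. In [3], Averkov classified the SOCP representable slices for $n=3$ and posed the classification problem for all $n$ and $d$. Theorem 2.10 solves it for all slices of dimension at least $dn-\binom d2$. The main new step is to bound the dimension of the family of kernels that occur in the slice.

**(ii)** We prove that every $d$-exact space satisfies $\dim\mathcal L\le(d-1)l-\binom{d-1}2$, and we determine the extremal spaces that contain the identity matrix (Theorem 3.3). For $d=2$ these are exactly the separable rules of [19], up to a rotation of $z$.

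**(iii)** We determine, within a factor $\sqrt6$, the least worst-case conservatism of a $d$-exact family relative to general QDRs (Theorem 4.4). There is a single instance on which general QDRs cost at most $1$, while every $d$-exact family costs at least $\sqrt{l/(2d-1)}$. Conversely, banded rules match general QDRs on every instance once the radius is divided by $\sqrt{\lceil l/(d-1)\rceil}$. Earlier performance bounds, such as [5, 8], concern prescribed families of rules. The lower bound here holds for all quadratic families $\mathcal F(\mathcal L)$ with a given block size.

Section 2 treats general LMIs. Section 3 applies the results to QDRs, and Section 4 establishes the trade-off between block size and conservatism. Section 5 lists open questions.

## 2. Linear Matrix Inequalities & Lifts with Small Blocks

We write $\mathbb S^n$ for the real symmetric $n\times n$ matrices, with the trace inner product, and $\mathbb S^n_+$ for the positive semidefinite ones. For a subspace $W\subseteq\mathbb R^n$, let $\mathbb S(W)$ be the symmetric matrices with range in $W$, and let $\mathbb S_+(W)=\mathbb S(W)\cap\mathbb S^n_+$.

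For a subspace $\mathcal L\subseteq\mathbb S^n$, put $\mathcal L_+=\mathcal L\cap\mathbb S^n_+$. We call $\mathcal L$ *regular* if it contains a positive definite matrix. A *kernel* of $\mathcal L$ is a subspace $V=\ker M$ with $M\in\mathcal L_+$. The kernels of codimension $s$ form a semialgebraic subset $\mathcal G_s$ of a Grassmannian of dimension $s(n-s)$. We write $\mathcal L|_V$ for the restrictions to $V$ of the quadratic forms in $\mathcal L$, viewed as matrices in an orthonormal basis of $V$. Finally, put

$$
\phi_k(n)=\sum_{i=1}^n\min\{i,k\},\qquad\text{so that}\qquad \phi_k(n)=kn-\binom k2\quad\text{for }k\le n .
$$

We use the following standard facts about semialgebraic sets [10]: semialgebraic choice, the formula for dimension in terms of fibers, and finite partitions into connected analytic semialgebraic manifolds (*cells*) on which given semialgebraic maps are smooth.

**Definition 2.1 (Lift with Blocks of Size $d$).** A set has a *$d$-lift* if it is an affine image of the solution set of finitely many LMIs of size at most $d$.

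The sets with a $2$-lift are the SOCP representable sets. Having a $d$-lift is preserved by affine images and by intersections with affine subspaces. For convex cones it is also preserved by passing to the dual cone, and hence to the closure. See [18, Lemma 1.4, Example 1.5, Proposition 1.7].

We need the factorization theorem of Gouveia, Parrilo and Thomas [14] in a semialgebraic form; compare [18, Remark 2.12].

**Lemma 2.2 (Factorization).** *Let $C$ be a closed convex cone with a $d$-lift. There are finitely many semialgebraic maps $b_j:C^*\to\mathbb R^d$ and, for each $x\in C$, matrices $A_j(x)\in\mathbb S^d_+$ such that*
$$\langle x,y\rangle=\sum_jb_j(y)^TA_j(x)\,b_j(y)\qquad(x\in C,\ y\in C^*).$$

*Proof.* Write $C=\pi(F)$, where $F=\{v:\mathcal A_i(v)\succeq0\text{ for all }i\}$. Work in the affine hull of $F$, and compress each block to the range of its value at a relative interior point of $F$. This leaves $F$ unchanged and makes the system strictly feasible.

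For $y\in C^*$, the minimum of $\langle\pi(v),y\rangle$ over $F$ is $0$. SDP duality therefore gives matrices $B_i(y)\succeq0$ with $\langle\pi(v),y\rangle=\sum_i\langle\mathcal A_i(v),B_i(y)\rangle$ on $F$. Choose them semialgebraically in $y$, and choose a preimage $v\in F$ of each $x\in C$. Take for the $b_j(y)$ the columns of the matrices $B_i(y)^{1/2}$, and for $A_j(x)$ the corresponding $\mathcal A_i(v)$, padding with zeros. ∎

**Clique-Tree Spaces.** The extremal slices will be of the following kind.

**Definition 2.3 (Clique-Tree Space).** Let $1\le k\le n$, and let $W_1,\dots,W_{n-k+1}$ be $k$-dimensional subspaces of $\mathbb R^n$. Suppose that, for each $j\ge2$, the space $W_j\cap(W_1+\dots+W_{j-1})$ has dimension $k-1$ and lies in some $W_i$ with $i<j$. Then $\sum_j\mathbb S(W_j)$ is a *clique-tree space of order $k$*.

The $W_j$ span $\mathbb R^n$, so such a space is regular. The basic example is the banded space

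$$\mathcal B_k=\{Q:\ Q_{ij}=0\text{ whenever }|i-j|\ge k\},$$

for which $W_j=\operatorname{span}(e_j,\dots,e_{j+k-1})$. The next lemma is the classical chordal decomposition [1] in coordinate-free form.

**Lemma 2.4.** *A clique-tree space $\mathcal L$ of order $k$ has dimension $\phi_k(n)$, and $\mathcal L_+=\sum_j\mathbb S_+(W_j)$. In particular, $\mathcal L_+$ has a $k$-lift.*

*Proof.* Put $U_j=W_1+\dots+W_j$ and $\mathcal L_j=\sum_{i\le j}\mathbb S(W_i)$. Then $\mathbb S(W_j)\cap\mathcal L_{j-1}=\mathbb S(W_j\cap U_{j-1})$. So each step adds $k$ dimensions, and $\dim\mathcal L=\binom{k+1}2+k(n-k)=\phi_k(n)$.

Let $M=M'+M''\succeq0$ with $M'\in\mathcal L_{j-1}$ and $M''\in\mathbb S(W_j)$. Take a nonzero $e\in U_j$ orthogonal to $U_{j-1}$. Then $w=Me=M''e$ lies in $W_j$. If $w\ne0$, subtract $ww^T/(e^TMe)\in\mathbb S_+(W_j)$ from $M$ and from $M''$. This keeps $M$ positive semidefinite and makes $M''e=0$. Then $M''\in\mathbb S(W_j\cap U_{j-1})$, so $M\in\mathcal L_{j-1}$. Induction on $j$ completes the proof. ∎

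**Kernels and Rank-One Matrices.** For decision rules only a local form of Lemma 2.2 will be available, so we work with that form throughout.

**Definition 2.5 (Factorable Space).** Let $k\ge1$. A regular space $\mathcal L\subseteq\mathbb S^n$ is *$k$-factorable* if there is a set $E$, the union of $\{0\}$ and finitely many lines through $0$, with the following property. Every point outside $E$ has an open semialgebraic neighborhood $\Omega$ on which

$$
h^TMh=\sum_jb_j(h)^TA_j(M)\,b_j(h)\qquad(M\in\mathcal L_+,\ h\in\Omega),\tag{2.1}
$$

for finitely many semialgebraic maps $b_j:\Omega\to\mathbb R^k$ and some matrices $A_j(M)\in\mathbb S^k_+$. The space is *hereditarily $k$-factorable* if this also holds for every space obtained from it by repeatedly restricting to nonzero kernels.

The following proposition is the key estimate. Expanding semialgebraic factors at a smooth point is a device of Scheiderer [17] and Fawzi [13]. We apply it along a manifold swept out by the kernels, which need not be open in $\mathbb R^n$.

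**Proposition 2.6 (Dimension of the Family of Kernels).** *If $\mathcal L$ is $k$-factorable, then $\dim\mathcal G_s\le s(k-1)$ for $1\le s\le n$.*

*Proof.* Put $g=\dim\mathcal G_s$ and $c=n-s$. We may assume $g\ge1$, and then $c\ge1$. Consider

$$J=\{(V,h):\ V\in\mathcal G_s,\ h\in V\setminus E\}.$$

All but finitely many fibers over $\mathcal G_s$ have dimension $c$, so $\dim J=g+c$. Choose $(V_0,h_0)\in J$ at which the local dimension is $g+c$, and a neighborhood $\Omega$ of $h_0$ on which (2.1) holds. Partition $\Omega$ into cells on each of which every $b_j$ is smooth and is either identically zero or nowhere zero.

Call a pair $(V,h)\in J$ with $h\in\Omega$ *good* if a neighborhood of $h$ in $V$ lies in a single cell. For fixed $V$, the points $h$ that fail this condition lie in the boundaries, relative to $V$, of finitely many semialgebraic sets. They form a set of dimension less than $c$. Hence there is a cell $Z$ such that the good pairs with $h\in Z$ form a set of dimension $g+c$. Let $e=\dim Z$.

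Fix $h\in Z$, and let $T$ be the tangent space of $Z$ at $h$. Define spaces of linear forms on $T$ by

$$\Lambda_j=\{\xi\mapsto a^TDb_j(h)\xi\ :\ a\in\mathbb R^k,\ a\perp b_j(h)\},$$

where the derivative is taken along $Z$. If $b_j(h)\neq0$, then $\dim\Lambda_j\le k-1$. Otherwise $b_j$ vanishes on $Z$ and $\Lambda_j=\{0\}$.

Let $(V,h)$ be good, with $V=\ker M$ and $M\in\mathcal L_+$. Then $V\subseteq T$. Since $Mh=0$, (2.1) gives $A_j(M)b_j(h)=0$ for all $j$. Now evaluate (2.1) along a curve $h+t\xi+o(t)$ in $Z$, divide by $t^2$, and let $t\to0$. We obtain

$$\xi^TM\xi=\sum_j\big(Db_j(h)\xi\big)^TA_j(M)\big(Db_j(h)\xi\big)\qquad(\xi\in T).$$

The range of $A_j(M)$ is orthogonal to $b_j(h)$. So the right side is a sum of squares of forms in $\bigcup_j\Lambda_j$. The left side vanishes exactly on $V$. Thus $V$ is the common kernel in $T$ of $e-c$ independent forms from $\bigcup_j\Lambda_j$.

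If $e=c$, this forces $V=T$. If $e>c$, then $k\ge2$, and $V$ is determined by $e-c$ points in a finite union of projective spaces of dimension at most $k-2$. In both cases the good pairs over $h$ form a set of dimension at most $(e-c)(k-2)$. Therefore

$$g+c\le e+(e-c)(k-2),$$

that is, $g\le(e-c)(k-1)\le s(k-1)$. ∎

The next two statements are needed only for the equality case. The Ramsey argument in the first is Averkov's [2].

**Proposition 2.7 (Families of Rank-One Matrices).** *Let $\mathcal L$ be $k$-factorable. Let $T\subseteq\mathbb R^n\setminus\{0\}$ be a connected analytic submanifold with $uu^T\in\mathcal L$ for all $u\in T$. Then $\dim\operatorname{span}T\le k$.*

*Proof.* Suppose that $U=\operatorname{span}T$ has dimension greater than $k$. By analyticity, each proper subspace of $U$ meets $T$ in a closed nowhere dense set. So there is a compact $T_0\subseteq T$, with nonempty interior in $T$, such that any line of $E$ orthogonal to a point of $T_0$ is orthogonal to all of $U$. The compact set

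$$H=\{h\in U:\ \|h\|=1,\ h\perp u\text{ for some }u\in T_0\}$$

is then disjoint from $E$. Cover $H$ by finitely many neighborhoods as in Definition 2.5, cut them into disjoint pieces, and extend each $b_j$ by zero outside its piece. This gives a single identity (2.1) valid on $H$.

Choose $u_1,u_2,\dots\in T_0$ such that any $k+1$ of them are linearly independent. Let $R_{ji}\subseteq\mathbb R^k$ be the range of $A_j(u_iu_i^T)$. By Ramsey's theorem, we may pass to an infinite subsequence such that, for $|S|\le k+1$, the number $\dim\sum_{i\in S}R_{ji}$ depends only on $j$ and $|S|$. Call it $\delta_j(|S|)$. Since

$$0=\delta_j(0)\le\dots\le\delta_j(k+1)\le k,$$

we have $\delta_j(t)=\delta_j(t+1)$ for some $t\le k$. Hence $R_{j,k+1}\subseteq R_{j1}+\dots+R_{jk}$ for every $j$.

Take a unit vector $h\in U$ orthogonal to $u_1,\dots,u_k$ but not to $u_{k+1}$. Then $h\in H$. By (2.1), each $b_j(h)$ is orthogonal to $R_{j1},\dots,R_{jk}$, and therefore to $R_{j,k+1}$. Applying (2.1) again gives $(u_{k+1}^Th)^2=0$, a contradiction. ∎

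**Lemma 2.8 ([9, 11]).** *Let $W_1,\dots,W_\nu$ be distinct $k$-dimensional subspaces spanning $\mathbb R^n$. Suppose that every quadratic form that is nonnegative on their union agrees on the union with a positive semidefinite form. Then they can be ordered so that, for each $j\ge2$, the space $W_j\cap(W_1+\dots+W_{j-1})$ lies in some $W_i$ with $i<j$.*

This is the case of subspace arrangements in two published theorems. Blekherman, Sinn and Velasco [9] prove that, on a totally real reduced projective scheme, all nonnegative quadratic forms are sums of squares if and only if the scheme is $2$-regular. Eisenbud, Green, Hulek and Popescu [11] prove that the irreducible components $X_j$ of a reduced $2$-regular scheme can be ordered so that
$$X_j\cap(X_1\cup\dots\cup X_{j-1})=\operatorname{span}X_j\cap\operatorname{span}(X_1\cup\dots\cup X_{j-1}).$$
The lemma follows because a linear space covered by finitely many subspaces lies in one of them.

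**The Dimension Bound.** We now count dimensions on the boundary of the dual cone.

**Proposition 2.9.** *Let $\mathcal L\subseteq\mathbb S^n$ be hereditarily $k$-factorable. Then $\dim\mathcal L\le\phi_k(n)$. If $k\le n$ and equality holds, then $\mathcal L$ is a clique-tree space of order $k$.*

*Proof.* **[The bound]** We use induction on $n$. Put $m=\dim\mathcal L$ and $K=\mathcal L_+$. The cone $K$ is closed, pointed and full-dimensional in $\mathcal L$. The same is therefore true of $K^*\subseteq\mathcal L^*$. In particular, every nonempty relatively open subset of the boundary $\partial K^*$ has dimension $m-1$. By regularity and SDP duality, each $y\in K^*$ has the form $y(M)=\langle M,Y\rangle$ with $Y\succeq0$.

For $V\in\mathcal G_s$ with $s\ge1$, let $F_V\subseteq\mathcal L^*$ be the space of functionals that depend only on the restriction of their argument to $V$. By induction, or trivially if $V=\{0\}$,

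$$\dim F_V=\dim\mathcal L|_V\le\phi_k(n-s).$$

For a semialgebraic set $\mathcal H\subseteq\mathcal G_s$, put $F(\mathcal H)=\bigcup_{V\in\mathcal H}F_V$. Then

$$\dim F(\mathcal H)\le\dim\mathcal H+\phi_k(n-s).\tag{2.2}$$

Let $\mu=\min\{k,n-s+1\}$. Proposition 2.6 and the dimension of the Grassmannian give $\dim\mathcal G_s\le s(\mu-1)$. Also $\phi_k(n)-\phi_k(n-s)\ge s\mu$. Hence

$$\dim F(\mathcal G_s)\le\phi_k(n)-s.\tag{2.3}$$

If $y\in\partial K^*$, there is a nonzero $M\in K$ with $y(M)=0$. The range of $Y$ then lies in $\ker M$, so $y\in F_{\ker M}$. Thus $\partial K^*\subseteq\bigcup_{s\ge1}F(\mathcal G_s)$, and (2.3) yields $m-1\le\phi_k(n)-1$.

**[The equality case]** Let $k\le n$ and $m=\phi_k(n)$, so that $\phi_k(n-1)=m-k$. Partition $R=\{u\ne0:uu^T\in\mathcal L\}$ into cells. By Proposition 2.7, each cell spans at most $k$ dimensions. So the cells of dimension $k$ are open subsets of $k$-dimensional subspaces. Let $W_1,\dots,W_\nu$ be the distinct subspaces that arise. Then $\mathbb S(W_j)\subseteq\mathcal L$ for all $j$.

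The set $R'=R\setminus\bigcup_jW_j$ is invariant under scaling and has dimension at most $k-1$. So $\mathcal H=\{u^\perp:u\in R'\}$ is empty or has dimension at most $k-2$. By (2.2) and (2.3), the set

$$\Delta=F(\mathcal H)\cup\bigcup_{s\ge2}F(\mathcal G_s)$$

has dimension less than $m-1$.

We claim that the closed cone $K_0=\sum_j\mathbb S_+(W_j)\subseteq K$ equals $K$. Otherwise $K_0^*$ strictly contains $K^*$, and the interior of $K_0^*$ meets $\partial K^*$. This intersection has dimension $m-1$, so it contains a point $y\notin\Delta$. Choose a nonzero $M\in K$ with $y(M)=0$. Since $y\in F_{\ker M}\setminus\Delta$, we have $M=uu^T$ with $u$ in some $W_j$. Thus $M\in K_0$. This is impossible, because an interior point of $K_0^*$ is positive on $K_0\setminus\{0\}$.

It follows that $\mathcal L=\sum_j\mathbb S(W_j)$ and that the $W_j$ span $\mathbb R^n$. A quadratic form that is nonnegative on $\bigcup_jW_j$ defines an element of $K_0^*=K^*$. It therefore agrees on $\bigcup_jW_j$ with a positive semidefinite form, and we may order the $W_j$ as in Lemma 2.8.

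For $j\ge2$, write $\dim\big(W_j\cap(W_1+\dots+W_{j-1})\big)=k-t_j$. Then $t_j\ge1$ and $\sum_{j\ge2}t_j=n-k$. As in Lemma 2.4, the summand $\mathbb S(W_j)$ adds $\binom{k+1}2-\binom{k-t_j+1}2=kt_j-\binom{t_j}2$ dimensions. Hence

$$m=\phi_k(n)-\sum_{j\ge2}\binom{t_j}2 .$$

So every $t_j$ equals $1$, and $\mathcal L$ is a clique-tree space of order $k$. ∎

**Theorem 2.10 (Sharp Dimension Bound for LMIs).** *Let $1\le d\le n$, and let $\mathcal L$ be any subspace of $\mathbb S^n$. If $\mathcal L_+$ has a $d$-lift, then*

$$\dim\mathcal L_+\le dn-\binom d2 .$$

*Moreover, $\mathcal L_+$ has a $d$-lift and attains this bound if and only if $\mathcal L$ is a clique-tree space of order $d$.*

*Proof.* Suppose first that $\mathcal L$ is regular and that $\mathcal L_+$ has a $d$-lift. Lemma 2.2, applied to the functionals $M\mapsto h^TMh$, gives (2.1) on all of $\mathbb R^n$ with $k=d$.

Let $V=\ker M$ be a nonzero kernel. If $Q\in\mathcal L$ is positive definite on $V$, then $Q+\tau M\succ0$ for large $\tau$. Hence $(\mathcal L|_V)_+$ is the closure of the image of $\mathcal L_+$ under restriction, and it too has a $d$-lift. So $\mathcal L$ is hereditarily $d$-factorable, and Proposition 2.9 applies.

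If $\mathcal L$ is not regular, let $U$ be the range of a relative interior point of $\mathcal L_+$. Then $\operatorname{span}\mathcal L_+$ is a regular subspace of $\mathbb S(U)$, so $\dim\mathcal L_+\le\phi_d(\dim U)<\phi_d(n)$.

The converse is Lemma 2.4. ∎

**Remark 2.11 (Special Cases).** Taking $\mathcal L=\mathbb S^n$ recovers the theorems of Fawzi [12] and Averkov [2] on the full cone. Taking $(n,d)=(3,2)$ recovers the classification of five-dimensional slices in [3]. For every $n\ge2$, an SOCP representable slice of $\mathbb S^n_+$ has dimension at most $2n-1$. Finally, $\binom{n+1}2-\phi_d(n)=\binom{n-d+1}2$. So a strictly feasible slice cut out by $p$ homogeneous linear equations needs blocks of size at least $n-\sqrt{2p}$, whatever the equations are.

## 3. Largest Families of QDRs with Exact Conic Reformulations

We return to $(P_0)$. For a subspace $\mathcal L\subseteq\mathbb S^l$, let $X_{\mathcal L}(r)$ be the set of all $x$ for which some rule with components in $\mathcal F(\mathcal L)$ satisfies the constraints on the ball of radius $r$.

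**Definition 3.1 (Exact Family).** The space $\mathcal L$ is *$d$-exact* if $X_{\mathcal L}(r)$ has a $d$-lift for every choice of the data of $(P_0)$, with any numbers of variables and constraints.

The reformulations in [19] describe the feasible pairs consisting of $x$ and the coefficients of the rule. Definition 3.1 asks only for the projection onto $x$, so our impossibility results apply to their notion as well.

Let $\Sigma$ denote the unit sphere. For $\mathcal M\subseteq\mathbb S^n$, let $P(\mathcal M)$ be the closed convex cone of nonnegative functions on $\Sigma$ that are restrictions of members of $\mathcal F(\mathcal M)$. We first show that the free affine part of the rules uses up one row and column of every block.

**Proposition 3.2 (From Rules to Their Quadratic Parts).** *Let $d\ge2$ and $I\in\mathcal M\subseteq\mathbb S^n$. If $P(\mathcal M)$ has a $d$-lift, then $\mathcal M$ is hereditarily $(d-1)$-factorable.*

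*Proof.* The hypothesis passes to each nonzero kernel $V=\ker M$. Indeed, if $f\in\mathcal F(\mathcal M)$ is positive on $\Sigma\cap V$, then $f(z)+\tau z^TMz$ is positive on $\Sigma$ for large $\tau$. So $P(\mathcal M|_V)$ is the closure of a linear image of $P(\mathcal M)$. It therefore suffices to show that $\mathcal M$ is $(d-1)$-factorable. For $n=1$ we may take $E=\mathbb R$, so let $n\ge2$.

Lemma 2.2, applied to point evaluations, gives semialgebraic maps $b_j:\Sigma\to\mathbb R^d$ and matrices $A_j(f)\succeq0$ with

$$f(z)=\sum_jb_j(z)^TA_j(f)\,b_j(z)\qquad(f\in P(\mathcal M),\ z\in\Sigma).\tag{3.1}$$

Call a point of $\Sigma$ *stable* if it has an open neighborhood in $\Sigma$ on which each $b_j$ is identically zero or nowhere zero. The other points form a semialgebraic set of dimension at most $n-2$. The cone over this set lies in the zero set of a nonzero polynomial. Such a polynomial has finitely many linear factors. So only finitely many lines $\mathbb Rh$ have no stable point on their equator $\Sigma\cap h^\perp$. Let $E$ be the union of $\{0\}$ and these lines.

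Fix $h_0\notin E$. Take a stable point $p_0\perp h_0$ and a neighborhood $O$ as above. For small $\varepsilon>0$, both points

$$p=\frac{p_0-\varepsilon h_0}{\|p_0-\varepsilon h_0\|},\qquad p'=\frac{p_0+\varepsilon h_0}{\|p_0+\varepsilon h_0\|}$$

lie in $O$. Put $\sigma(h)=-2p^Th/\|h\|^2$ and $z(h)=p+\sigma(h)h$. Then $z(h)\in\Sigma$, $z(h_0)=p'$ and $\sigma(h_0)\ne0$. On a small open ball $\Omega$ around $h_0$ we thus have $z(h)\in O$ and $\sigma(h)\ne0$.

For $M\in\mathcal M_+$, the function $f_M(z)=(z-p)^TM(z-p)$ belongs to $P(\mathcal M)$ and vanishes at $p$. By (3.1), $A_j(f_M)b_j(p)=0$ for all $j$. Discard the indices for which $b_j$ vanishes on $O$. For the remaining ones, $b_j(p)\ne0$. Let $\Pi_j$ be a $d\times(d-1)$ matrix whose columns are an orthonormal basis of $b_j(p)^\perp$, and put $\tilde b_j(h)=\Pi_j^Tb_j(z(h))/\sigma(h)$. Then, for $h\in\Omega$,

$$h^TMh=\frac{f_M(z(h))}{\sigma(h)^2}=\sum_j\tilde b_j(h)^T\big(\Pi_j^TA_j(f_M)\Pi_j\big)\tilde b_j(h).$$

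This is (2.1) with $k=d-1$. ∎

We recall the $\mathcal S$-lemma [7] in the form needed below. A quadratic function $g$ is nonnegative on the ball of radius $r>0$ if and only if there is $\lambda\ge0$ with

$$g(z)\ge\lambda\,(r^2-\|z\|^2)\qquad\text{for all }z\in\mathbb R^l.\tag{3.2}$$

**Theorem 3.3 (Largest Exact Families of QDRs).** *Let $l\ge2$ and $2\le d\le l+1$. Every $d$-exact space $\mathcal L\subseteq\mathbb S^l$ satisfies*

$$\dim\mathcal L\le(d-1)l-\binom{d-1}2 .$$

*A space containing $I$ is $d$-exact and attains this bound if and only if it is a clique-tree space of order $d-1$. In that case each robust constraint can be written with linear constraints and $l-d+2$ blocks of size $d$. The banded space $\mathcal B_{d-1}$ is an example.*

*Proof.* **[The bound and necessity]** Let $\mathcal L$ be $d$-exact. Let $N(\mathcal L)$ consist of the restrictions to $\Sigma$ of those members of $\mathcal F(\mathcal L)$ that are nonnegative on the unit ball. We first show that $N(\mathcal L)$ has a $d$-lift.

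Choose finitely many points $p_i\in\Sigma$ such that any quadratic function vanishing at all of them vanishes on $\Sigma$. Consider the instance with $r=1$, one adjustable variable $y$, first-stage variables $\alpha_i,\mu_i\in\mathbb R$ and $v_i\in\mathbb R^l$, and constraints

$$y(z)\ge0,\qquad\big|y(z)-\alpha_i-v_i^T(z-p_i)\big|\le\mu_i\,(1-p_i^Tz)\quad\text{for all }i.$$

These are of the form required in $(P_0)$. Setting $z=p_i$ forces $\alpha_i=y(p_i)$.

Conversely, let $y\in\mathcal F(\mathcal L)$ be nonnegative on the ball, with quadratic part $Q$. It satisfies the constraints with $\alpha_i=y(p_i)$, $v_i=\nabla y(p_i)$ and $\mu_i=2\|Q\|$, because $\|z-p_i\|^2\le2(1-p_i^Tz)$ on the ball. So the projection of $X_{\mathcal L}(1)$ onto the variables $\alpha_i$ is linearly isomorphic to $N(\mathcal L)$, which therefore has a $d$-lift.

Now put $\mathcal L_0=\{Q\in\mathcal L:\operatorname{tr}Q=0\}$ and $\mathcal M=\mathcal L_0+\mathbb RI$. Then $\dim\mathcal M\ge\dim\mathcal L$, and $\mathcal M=\mathcal L$ if $I\in\mathcal L$. Each $f\in P(\mathcal M)$ is the restriction of a member of $\mathcal F(\mathcal L_0)$. That member is harmonic, so it is nonnegative on the ball by the minimum principle. Hence $P(\mathcal M)$ is the intersection of $N(\mathcal L)$ with the linear space of restrictions of $\mathcal F(\mathcal M)$, and it has a $d$-lift.

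Propositions 3.2 and 2.9 give $\dim\mathcal M\le\phi_{d-1}(l)$, with equality only if $\mathcal M$ is a clique-tree space of order $d-1$.

**[Sufficiency]** Let $\mathcal L=\sum_j\mathbb S(W_j)$ be a clique-tree space of order $d-1$ that contains $I$. The slack of a constraint of $(P_0)$ has the form $g(z)=\alpha+\beta^Tz+z^TGz$ with $G\in\mathcal L$. Here $(\alpha,\beta,G)$ is affine in $x$ and the coefficients of the rule. As in [19], (3.2) turns the robust constraint into

$$\begin{bmatrix}\alpha-\lambda r^2&\beta^T/2\\ \beta/2&G+\lambda I\end{bmatrix}\succeq0,\qquad\lambda\ge0 .$$

This matrix lies in $\sum_j\mathbb S(\mathbb R\times W_j)$, a clique-tree space of order $d$ in $\mathbb S^{l+1}$. By Lemma 2.4, it is positive semidefinite exactly when it belongs to $\sum_j\mathbb S_+(\mathbb R\times W_j)$. This uses $l-d+2$ blocks of size $d$. ∎

**Corollary 3.4 (Separable QDRs Form the Largest SOCP Family).** *Let $l\ge2$, and suppose that $\mathcal L$ gives an exact SOCP reformulation for all data. Then $\dim\mathcal L\le l$. If $I\in\mathcal L$ and $\dim\mathcal L=l$, then $\mathcal L$ consists of the matrices that are diagonal in some fixed orthonormal basis.*

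*Proof.* Apply Theorem 3.3 with $d=2$. A clique-tree space of order $1$ is spanned by $u_1u_1^T,\dots,u_lu_l^T$ for a basis $u_1,\dots,u_l$. If $I=\sum_j\lambda_ju_ju_j^T$, then all $\lambda_j$ are positive and the vectors $\sqrt{\lambda_j}\,u_j$ are orthonormal. ∎

**Remark 3.5 (The Lot-Sizing Problem).** If a reformulation must also describe the coefficients of the rule, as in [19], the bound is already forced by the lot-sizing model of that paper. Its constraints, for $l\ge2$ stores and $\|z\|\le\Gamma/\sqrt2$, are

$$0\le x_i\le\Gamma,\qquad y_{ij}(z)\ge0,\qquad x_i+\sum_jy_{ji}(z)-\sum_jy_{ij}(z)\ge z_i .$$

They hold with $x_i=\Gamma$, $y_{12}=y_{21}=f$ and all other flows zero, for every $f\in\mathcal F(\mathcal L)$ that is nonnegative on the ball. So, after rescaling $z$, the feasible set maps linearly onto $N(\mathcal L)$. A $d$-lift of $N(\mathcal L)$ is all that the proof of the bound uses.

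## 4. Block Size & Worst-Case Conservatism

We now convert the dimension bound into a statement about the quality of decisions.

**Definition 4.1 (Conservatism Factor).** Let $\kappa(\mathcal L)$ be the infimum of all $\kappa\ge1$ such that $X_{\mathbb S^l}(\kappa r)\subseteq X_{\mathcal L}(r)$ for all data of $(P_0)$ and all $r>0$.

Thus a decision that general QDRs protect against radius $\kappa r$, for any $\kappa>\kappa(\mathcal L)$, is protected against radius $r$ by rules from $\mathcal F(\mathcal L)$.

**Proposition 4.2 (Banded QDRs).** *For $1\le k\le l$, we have $\kappa(\mathcal B_k)\le\sqrt{\lceil l/k\rceil}$.*

*Proof.* Split the coordinates into $b=\lceil l/k\rceil$ consecutive groups of size at most $k$, and write $z=z^{(1)}+\dots+z^{(b)}$ accordingly. Let $x$ and a general QDR $y$ be feasible for radius $\sqrt b\,r$. Define

$$\tilde y(z)=\frac1b\sum_{t=1}^by\big(b\,z^{(t)}\big).\tag{4.1}$$

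The quadratic parts of $\tilde y$ are block diagonal, so they lie in $\mathcal B_k$. The averaging in (4.1) fixes affine functions. Hence, if $g$ is the slack of a constraint under $y$, its slack under $\tilde y$ is $\tilde g(z)=\frac1b\sum_tg(bz^{(t)})$.

By (3.2), there is $\lambda\ge0$ with $g(z)\ge\lambda(br^2-\|z\|^2)$ on $\mathbb R^l$. Averaging gives $\tilde g(z)\ge\lambda b\,(r^2-\|z\|^2)$. So $(x,\tilde y)$ is feasible for radius $r$. ∎

For the lower bound, let $F$ be a finite subset of $\mathbb R\times\mathbb R^l$. We associate with $F$ the following instance of $(P_0)$, with a scalar first-stage variable and an adjustable matrix $Y(z)\in\mathbb S^l$:

$$
(P_F)\qquad
\begin{aligned}
\min_{x,\,Y(\cdot)}\quad &x\\
\text{s.t.}\quad&\operatorname{tr}Y(z)\le x,\\
&t^2x+2t\,u^Tz+u^TY(z)u\ge0\quad\text{for }(t,u)\in F,\qquad\text{for all }\|z\|\le r .
\end{aligned}
$$

The pair $x=r$, $Y(z)=zz^T/r$ is feasible. Increasing $x$ preserves feasibility.

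**Proposition 4.3 (One Hard Instance for All Small Families).** *Let $D\ge1$ and $0<\gamma<\sqrt{l(l+2)/(2D+l)}$. There is a finite set $F$ such that, in $(P_F)$, we have $X_{\mathcal L}(1)\subseteq(\gamma,\infty)$ for every $\mathcal L$ with $\dim(\mathcal L+\mathbb RI)\le D$.*

*Proof.* Write a quadratic rule as $Y(z)=Y_0+Y_1(z)+(z^TQ_{ab}z)_{a,b}$, with $Y_1$ linear. Let $\mathcal Y_F$ be the set of rules that are feasible with $x=\gamma$ and $r=1$, and for which $I$ and the $Q_{ab}$ span at most $D$ dimensions. It suffices to show that some $\mathcal Y_F$ is empty.

Each $\mathcal Y_F$ is closed. If $F$ contains all pairs $(0,e_a)$ and $(0,e_a\pm e_b)$, the entries of $Y(z)$ are bounded by $\gamma$ on the ball, so $\mathcal Y_F$ is compact. Suppose that no $\mathcal Y_F$ is empty. By the finite intersection property, one rule $Y$ belongs to all of them. By Schur's complement, it satisfies

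$$Y(z)\succeq zz^T/\gamma,\qquad\operatorname{tr}Y(z)\le\gamma\qquad(\|z\|\le1).$$

Define a linear operator on $\mathbb S^l$ by

$$\Psi(Z)=\gamma^{-1}\Big((\operatorname{tr}Z)\,Y_0+\big(\langle Q_{ab},Z\rangle\big)_{a,b}\Big).$$

Its rank is at most $D$. For $z\in\Sigma$ we have $\Psi(zz^T)=(Y(z)+Y(-z))/(2\gamma)$, so

$$\Psi(zz^T)\succeq\gamma^{-2}zz^T,\qquad\operatorname{tr}\Psi(zz^T)\le1.\tag{4.2}$$

By (4.2) and spectral decomposition, $\Psi$ does not increase the nuclear norm, and $\operatorname{tr}\Psi(I)\le l$. In particular, all eigenvalues of $\Psi$ have modulus at most $1$. At most $D$ of them are nonzero, so the trace $\operatorname{Tr}\Psi$ of the operator is at most $D$.

We now average over the sphere, as in the formula for the average fidelity of a quantum channel [15]. For $z$ uniform on $\Sigma$,

$$\mathbb E\big[\langle zz^T,Z\rangle\,zz^T\big]=\frac{2Z+(\operatorname{tr}Z)I}{l(l+2)} .$$

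Together with (4.2), this gives

$$\gamma^{-2}\le\mathbb E\,\langle zz^T,\Psi(zz^T)\rangle=\frac{2\operatorname{Tr}\Psi+\operatorname{tr}\Psi(I)}{l(l+2)}\le\frac{2D+l}{l(l+2)},$$

contrary to the choice of $\gamma$. ∎

**Theorem 4.4 (Trade-off between Block Size and Conservatism).** *Let $l\ge2$ and $2\le d\le l+1$. Then*

$$\sqrt{\frac l{2d-1}}\ \le\ \inf\{\kappa(\mathcal L):\mathcal L\text{ is }d\text{-exact}\}\ \le\ \kappa(\mathcal B_{d-1})\ \le\ \sqrt{\Big\lceil\frac l{d-1}\Big\rceil}.$$

*The two outer terms differ by a factor of at most $\sqrt6$. Moreover, there is one instance of $(P_0)$ whose optimal value is at most $1$ under general QDRs and at least $\sqrt{l/(2d-1)}$ under every $d$-exact family.*

*Proof.* The upper bounds follow from Theorem 3.3 and Proposition 4.2.

For the lower bound, put $D=(d-1)l+1$ and $\gamma=\sqrt{l/(2d-1)}$. By Theorem 3.3, every $d$-exact $\mathcal L$ has $\dim(\mathcal L+\mathbb RI)\le D$. Since

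$$2D+l=(2d-1)l+2<(2d-1)(l+2),$$

Proposition 4.3 applies. The resulting problem $(P_F)$, with $r=1$, is the required instance. In it, $\kappa\in X_{\mathbb S^l}(\kappa)$ for every $\kappa\ge1$. So $X_{\mathbb S^l}(\kappa)\subseteq X_{\mathcal L}(1)$ forces $\kappa>\gamma$, and hence $\kappa(\mathcal L)\ge\gamma$.

Finally, $\lceil l/(d-1)\rceil\le2l/(d-1)\le6l/(2d-1)$. ∎

**Corollary 4.5 (SOCP Families versus Affine Rules).** *Let $l\ge2$. Affine rules satisfy $\kappa(\{0\})\le\sqrt l$. Every space $\mathcal L$ that gives an exact SOCP reformulation for all data satisfies $\kappa(\mathcal L)\ge\sqrt{l/3}$.*

*Proof.* The second claim is Theorem 4.4 with $d=2$. For the first, let $x$ and the rule $y_j(z)=a_j+w_j^Tz+z^TQ_jz$ be feasible for radius $\sqrt l\,r$. Fix $z$ with $\|z\|=r$, and choose an orthonormal basis in which all coordinates of $z$ equal $r/\sqrt l$. Construction (4.1) in this basis, with $b=l$, gives the feasible recourse

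$$\tilde y_j(z)=a_j+r^2\operatorname{tr}Q_j+w_j^Tz$$

at this $z$. The right side is affine in $z$ and does not depend on the basis. This affine rule is feasible on the sphere of radius $r$, and hence on the ball. ∎

So no quadratic family with exact SOCP reformulations improves the worst-case factor of affine rules by more than $\sqrt3$. This does not limit the gain on particular instances, such as those tested in [19].

## 5. Conclusion and Outlook

A slice of the $n\times n$ positive semidefinite cone that lifts to blocks of size $d\le n$ has dimension at most $dn-\binom d2$, and only clique-tree spaces attain this value. Under ellipsoidal uncertainty and fixed recourse, banded QDRs therefore form a largest quadratic family with exact reformulations of a given block size. Within a factor $\sqrt6$ they are also the least conservative such family, with a worst-case factor of order $\sqrt{l/d}$ relative to general QDRs. The SOCP and the SDP of [19] are the two ends of this scale.

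Three questions remain open here. First, the hard instance comes from a compactness argument, which gives no bound on its number of constraints. Second, the classification of slices with a $d$-lift is not settled below the extremal dimension. Third, $dn-\binom d2$ is also the dimension of the set of positive semidefinite matrices of rank at most $d$. This suggests a stronger statement, which we have not proved: if $\mathcal L$ is regular and $\mathcal L_+$ has a $d$-lift, then every $Y\succeq0$ defines the same functional on $\mathcal L$ as some positive semidefinite matrix of rank at most $d$.

## References

[1] J. Agler, J. W. Helton, S. McCullough, L. Rodman, Positive semidefinite matrices with a given sparsity pattern, *Linear Algebra Appl.* 107 (1988) 101–149.

[2] G. Averkov, Optimal size of linear matrix inequalities in semidefinite approaches to polynomial optimization, *SIAM J. Appl. Algebra Geom.* 3 (2019) 128–151.

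[3] G. Averkov, Second-order cone representable slices of the positive semidefinite cone of size three, arXiv:1909.08937 (2019).

[4] A. Ben-Tal, D. den Hertog, Hidden conic quadratic representation of some nonconvex quadratic optimization problems, *Math. Program.* 143 (2014) 1–29.

[5] A. Ben-Tal, O. El Housni, V. Goyal, A tractable approach for designing piecewise affine policies in two-stage adjustable robust optimization, *Math. Program.* 182 (2020) 57–102.

[6] A. Ben-Tal, A. Goryashko, E. Guslitzer, A. Nemirovski, Adjustable robust solutions of uncertain linear programs, *Math. Program.* 99 (2004) 351–376.

[7] A. Ben-Tal, A. Nemirovski, *Lectures on Modern Convex Optimization*, SIAM, 2001.

[8] D. Bertsimas, V. Goyal, On the power and limitations of affine policies in two-stage adaptive optimization, *Math. Program.* 134 (2012) 491–531.

[9] G. Blekherman, R. Sinn, M. Velasco, Do sums of squares dream of free resolutions?, *SIAM J. Appl. Algebra Geom.* 1 (2017) 175–199.

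[10] J. Bochnak, M. Coste, M.-F. Roy, *Real Algebraic Geometry*, Springer, 1998.

[11] D. Eisenbud, M. Green, K. Hulek, S. Popescu, Small schemes and varieties of minimal degree, *Amer. J. Math.* 128 (2006) 1363–1389.

[12] H. Fawzi, On representing the positive semidefinite cone using the second-order cone, *Math. Program.* 175 (2019) 109–118.

[13] H. Fawzi, The set of separable states has no finite semidefinite representation except in dimension 3×2, *Comm. Math. Phys.* 386 (2021) 1319–1335.

[14] J. Gouveia, P. A. Parrilo, R. R. Thomas, Lifts of convex sets and cone factorizations, *Math. Oper. Res.* 38 (2013) 248–264.

[15] M. Horodecki, P. Horodecki, R. Horodecki, General teleportation channel, singlet fraction, and quasidistillation, *Phys. Rev. A* 60 (1999) 1888–1898.

[16] J. Saunderson, Limitations on the expressive power of convex cones without long chains of faces, *SIAM J. Optim.* 30 (2020) 1033–1047.

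[17] C. Scheiderer, Spectrahedral shadows, *SIAM J. Appl. Algebra Geom.* 2 (2018) 26–44.

[18] C. Scheiderer, Second-order cone representation for convex sets in the plane, *SIAM J. Appl. Algebra Geom.* 5 (2021) 114–139; numbering as in arXiv:2004.04196.

[19] D. Woolnough, V. Jeyakumar, G. Li, Exact conic programming reformulations of two-stage adjustable robust linear programs with new quadratic decision rules, *Optim. Lett.* 15 (2021) 25–44; arXiv:2002.05223.
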